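# An asymptotically optimal penalty choice for least squares changepoint detection in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CROPS algorithm returns the optimal segmentation of a data sequence for every value of the penalty, but leaves open which one to use. We answer this question for least squares segmentation under squared error loss. The noise is independent and Gaussian with a common variance $\sigma^2$. The mean is arbitrary, so the piecewise constant model may be wrong. We give a randomised rule that needs one extra penalised fit per segmentation. For large $n$ and known $\sigma$, with high probability its loss is at most $(1+1/\log n)L^*+\sigma^2(\log n)^C$. Here $C$ is a large absolute constant, and $L^*$ is the smallest realised loss among the optimal segmentations with any number of changepoints, including those that CROPS omits. If $L^*\le\sigma^2n/(\log n)^3$, then $\sigma$ can be estimated, and the leading factor is $1+O(1/\log n)$. By contrast, along a sequence of sample sizes, every penalty that is a fixed function of the number of changepoints loses a factor of at least order $\log n/\log\log n$ on some step signal.

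## 1 Introduction

Changepoint methods summarise a long sequence, such as a copy number profile or a well log, by a small number of homogeneous segments. Finding the best segmentation for a given penalty is now routine. Choosing the penalty is harder, particularly when the segment model is only an approximation.

Suppose that we observe
$$y=f+\xi\in\mathbb R^n,\qquad \xi\sim N(0,\sigma^2I),$$
where $f$ is any fixed vector. For $g\in\mathbb R^n$, let $|g|$ be its number of segments, that is, of maximal constant runs. Its *cost* is $R(g)=\|y-g\|^2$ and its *loss* is $L(g)=\|g-f\|^2$. The *constrained problem* is
$$Q_k=\min_{|g|\le k}R(g). \tag{1.1}$$
Almost surely it has a unique solution $\hat g_k$, with exactly $k$ segments. The *penalised problem* is
$$\min_g\{R(g)+\beta|g|\},\qquad\beta\ge0. \tag{1.2}$$
Its solutions, as $\beta$ varies, form a subset of $\hat g_1,\dots,\hat g_n$ that we call the *path*.

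Haynes, Eckley and Fearnhead (2014) introduced CROPS to compute the path. Their experiments show that standard penalties can fail badly when the mean drifts within segments, and in their application they choose from the path by eye. They also argue informally that the segmentations missing from the path are of little use. This raises two questions. Can the data identify the best segmentation on the path? Is anything lost by looking only at the path?

We take as our benchmark
$$L^*=\min_{1\le k\le n}L(\hat g_k).$$
No method for choosing the number of changepoints can do better, even if it knows $f$. Our main contribution is a choice $\hat g$ from the path such that, for known $\sigma$, large $n$ and every $f$,
$$L(\hat g)\le\Big(1+\frac1{\log n}\Big)L^*+\sigma^2(\log n)^C \tag{1.3}$$
with probability at least $1-1/n$. Thus, once $L^*/\sigma^2$ exceeds a fixed power of $\log n$, the data can match the best segmentation to first order, and the path suffices for this. We also show that no penalty fixed in advance has this property, whatever its shape.

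Section 2 reviews earlier work and collects bounds on the noise. Section 3 develops the method and proves (1.3). Section 4 gives the lower bound for fixed penalties, and Section 5 discusses limitations.

## 2 Background

### 2.1 Costs and losses

Problem (1.1) is solved by Segment Neighbourhood search (Auger and Lawrence, 1989). Problem (1.2) is solved by Optimal Partitioning (Jackson et al., 2005) or PELT (Killick et al., 2012). Cost and loss are linked by
$$R(g)=\|\xi\|^2+L(g)-2\langle\xi,g-f\rangle. \tag{2.1}$$
We call $\langle\xi,g-f\rangle$ the *optimism* of $g$. To prove (1.3) we estimate the optimism of every segmentation on the path, with an error that is small relative to the loss of that segmentation.

### 2.2 Choosing the number of changepoints

#### 2.2.1 Penalties

Much of the theory concerns recovering the changepoints of a step signal (Yao, 1988; Zheng et al., 2022; Verzelen et al., 2023). For arbitrary $f$, Lebarbier (2005) bounds the risk by a constant multiple of
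$$\min_g\{L(g)+\sigma^2|g|\log(en/|g|)\}.$$
This can be much larger than $L^*$, as it is for the signals of Section 4.

Inequalities with leading constant tending to one are known for small collections of linear models (Li, 1987; Birgé and Massart, 2007). Those arguments do not cover all $2^{n-1}$ segmentations; see Arlot (2019) for a survey. Data-driven alternatives for changepoints include the elbow rule (Lavielle, 2005) and cross-validation (Arlot and Celisse, 2011; Pein and Shah, 2021). We know of no earlier rule that has been proved to satisfy (1.3).

#### 2.2.2 Data perturbation

Estimating optimism by refitting to perturbed data is due to Breiman (1992) and Ye (1998); see also Ramani et al. (2008). Shen and Ye (2002) used it to tune a penalty constant, and our rule is a variant of theirs. Tian (2020) and Oliveira et al. (2021) use an independence property of Gaussian perturbations to estimate the risk at an inflated noise level without bias. We use the same property.

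The difficulty is to return from the perturbed data to the observed data. The solution of (1.2) is discontinuous in $y$, so Stein's formula misses part of its optimism (Tibshirani, 2015; Mikkelsen and Hansen, 2018). A small perturbation might also move the solution to a quite different segmentation. Our main technical result, Theorem 3.3, shows that such a move barely changes the optimism. Its last step adapts the idea of Imry and Ma (1975) and Aizenman and Wehr (1990) that disorder rounds off phase transitions in low dimensions.

### 2.3 Bounds on the noise

Throughout, $n$ is larger than an absolute constant and $\lambda=10\sqrt{\log n}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We scale to $\sigma=1$ unless $\sigma$ is displayed.

**Lemma 2.1.** *Let $w\sim N(0,bI)$ with $b\le2$. Each of the following has probability at least $1-n^{-10}$.*

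1. *For a given vector $v$, $|\langle w,v\rangle|\le\lambda\|v\|$.*
2. *For every interval $I$, $|\sum_{i\in I}w_i|\le\lambda\sqrt{|I|}$. Hence $|\langle w,v\rangle|\le\lambda\sqrt r\,\|v\|$ whenever $v$ is a linear combination of the indicators of $r$ disjoint intervals.*
3. *For every $g$, $|\langle w,g-f\rangle|\le\lambda\sqrt{|g|L(g)}$.*
4. *If $b\ge1$ and the $\hat g_k$ are computed from $f+w$, then $k\le C\lambda^2(L(\hat g_k)+1)$ for every $k$.*

*Proof.* Parts (1) and (2) follow from the Gaussian tail bound and Cauchy–Schwarz.

For (3), the vectors $g-f$ with $|g|\le k$ lie in at most $n^k$ subspaces of dimension at most $k+1$. Apply Gaussian concentration to the norm of the projection of $w$ on each, and take a union bound. The same argument shows that the largest of these norms has expectation at most $\lambda\sqrt k$.

For (4), let $\Pi$ project onto the vectors that are constant on a best $k$-segment partition of $f$. Put $L=L(\hat g_k)$ and $D=\|f-\Pi f\|^2\le L$. Comparing the cost of $\hat g_k$ with that of $\Pi(f+w)$ gives
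$$\|\Pi w\|^2\le2\langle w,\hat g_k-f\rangle+2\langle w,f-\Pi f\rangle+D-L\le4\lambda\sqrt{kL}.$$
The lower tail bound for $\chi^2_k$ gives $\|\Pi w\|^2\ge k/2-\lambda^2$, and the claim follows. ∎

We also need the value of a changepoint in pure noise, with the correct leading constant. Write $Z(I)=|I|^{-1/2}\sum_{i\in I}\xi_i$.

**Lemma 2.2.** *With probability at least $1-n^{-10}$, the following hold.*

1. *For every partition of any interval $B$ into intervals $I_1,\dots,I_r$,*
$$\sum_jZ(I_j)^2\le r\log(|B|/r)+Cr\log\log n+C\log n.$$
2. *For every $j\le n$, the $j$th largest $\xi_i^2$ is at least $2\log(n/j)-C\log\log n$.*

*Proof.* For (1), list the intervals from left to right. Let $q_j$ be the largest power of two not exceeding $\max(1,|I_j|/\lambda^4)$. Round the endpoints of $I_j$ inwards to multiples of $q_j$, giving $I_j^\circ$. Lemma 2.1(2) gives $|Z(I_j)|\le|Z(I_j^\circ)|+2/\lambda$, and so $Z(I_j)^2\le Z(I_j^\circ)^2+5$.

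We count the rounded sequences for given $B$ and $r$. There are at most $(1+\log_2n)^r$ choices of the $q_j$. Given these, the left endpoint of $I_1^\circ$ is determined, and each length has at most $2\lambda^4$ possible values. Given $I_j^\circ$, the left endpoint of $I_{j+1}^\circ$ has at most $3\max(1,q_j/q_{j+1})$ possible values.

The product $\prod_j\max(1,q_j/q_{j+1})$ telescopes along the maximal strictly decreasing runs of $(q_j)$. There are $p\le r/2$ such runs of length at least two, and their first terms sum to at most $|B|$. The product is therefore at most $(|B|/p)^p\le(2e|B|/r)^{r/2}$. In all, there are at most $(\log n)^{Cr}(|B|/r)^{r/2}$ sequences.

For each sequence, $\sum_jZ(I_j^\circ)^2$ has the $\chi^2_r$ distribution, and
$$\Pr(\chi_r^2\ge x)\le(\log n)^{r/2}\exp\{-(1-1/\log n)x/2\}.$$
A union bound over the sequences, $B$ and $r$ proves (1).

For (2), suppose that the stated threshold is positive. For $C$ large, each $\xi_i^2$ exceeds it with probability at least $j(\log n)^2/n$. Now apply the binomial Chernoff bound. ∎

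## 3 Algorithm for choosing the penalty

Fix an integer $N$ with $(\log n)^{C_0}\le N\le n$, where $C_0$ is a sufficiently large absolute constant. The constants $C$ do not depend on $C_0$, so factors such as $C\lambda^6$ are at most $N^{1/10}$. Each theorem in this section uses at most $Cn^3$ events that fail with probability at most $n^{-10}$, and we work on their intersection. We have not tried to optimise the powers of $N$.

Define the *excess* of $g$ at penalty $\beta$ by
$$e_\beta(g)=R(g)+\beta|g|-\min_h\{R(h)+\beta|h|\}.$$
Note that $e_\beta(g)\ge R(g)-Q_{|g|}\ge0$. Also let
$$G(M)=\{g:\ L(g)\le M,\ \lambda^2|g|\le M\}.$$

### 3.1 Link between two segmentations

Call $g$ a *least squares fit* if it equals the mean of $y$ on each of its segments. The *cells* of a pair $g,g'$ are the nonempty intersections of a segment of $g$ with a segment of $g'$. Our first lemma lets us switch between two fits at many places without adding changepoints.

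**Lemma 3.1.** *Let $g,g'$ be least squares fits, let $P$ be a positive integer, and put $\eta=2\|g-g'\|^2/P$. There exist*

- *vectors $\bar g,\bar g'$, constant on the segments of $g,g'$ respectively, with $\|\bar g-g\|^2+\|\bar g'-g'\|^2\le\eta$;*
- *a partition of $\{1,\dots,n\}$ into intervals $E_j$, called stretches, each meeting at most $4P$ cells;*
- *integers $m_j$ with $|m_j|\le4P$ and $\sum_jm_j=|g'|-|g|$,*

*with the following property. For any set $S$ of stretches, let $g_S$ equal $\bar g'$ on those stretches and $\bar g$ elsewhere. Then*
$$|g_S|\le|g|+\sum_{j\in S}m_j,\qquad R(g_S)+R(g_{S^c})\le R(g)+R(g')+\eta. \tag{3.1}$$

*Proof.* Consider two adjacent cells. Either one of them is a whole segment of $g$ or $g'$, or their union is. So one of the two cells, $X$, makes up at least half of a segment $I$ contained in their union. Change the level on $I$ to the level that the other vector takes on $X$. The two vectors now agree on $X$, and the change has squared norm at most $2\|(g-g')_X\|^2$.

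Divide the cells into consecutive groups of $P$ adjacent pairs, leaving aside an incomplete last group. In each group, make this change in the pair on which $g-g'$ has the smallest norm. The changes occur in disjoint groups, so they do not interfere, and their squared norms sum to at most $\eta$. This defines $\bar g$ and $\bar g'$. End a stretch at one point of each chosen cell $X$.

Let $m_j$ be the number of changepoints $i$ of $g'$ with $i+1\in E_j$, minus the corresponding number for $g$. The vectors $\bar g$ and $\bar g'$ agree at the point preceding each stretch after the first, so switching creates no changepoint. This gives the first inequality. For the second, $R(g_S)+R(g_{S^c})=R(\bar g)+R(\bar g')$. Since $g$ is a least squares fit, $R(\bar g)=R(g)+\|\bar g-g\|^2$, and likewise for $g'$. ∎

The next lemma limits how many such switches can be almost free. Let
$$\Gamma_T=\{g\in G(25M):R(g)\le Q_{|g|}+T\}.$$

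**Lemma 3.2.** *Fix $M$ with $G(25M)$ nonempty. Suppose that $\xi\sim N(\zeta,s^2I)$ for fixed $\zeta$ and $s\le1$. Let $v$ be an independent centred Gaussian vector with covariance at most $I$, and put*
$$\kappa=\mathbb E\sup_{g\in G(25M)}\big\langle\mathbb E[v\mid\xi+v],\,g-f\big\rangle.$$
*With probability at least $1-n^{-10}$ over $\xi$, the following holds for all $T\ge0$ and all vectors $g,d_1,\dots,d_r$. If $g+\sum_{j\in S}d_j\in\Gamma_T$ for every $S\subseteq\{1,\dots,r\}$, then*
$$\sum_j\mathbb E_v|\langle v,d_j\rangle|\le C(T+\kappa+\lambda\sqrt M).$$

*Proof.* For each $k\le\min(n,25M/\lambda^2)$ for which the constraints are feasible, define
$$X_k(w)=\max\{2\langle w,h-f\rangle-L(h):\ |h|\le k,\ L(h)\le25M\}.$$
This function is $10\sqrt M$-Lipschitz. Put $D_k=X_k(\xi+v)-X_k(\xi)$. If $h$ is the maximiser at $\xi+v$, then $D_k\le2\langle v,h-f\rangle$. As $h$ is a function of $\xi+v$, we get $\mathbb ED_k\le2\kappa$.

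Gaussian concentration gives $\mathbb E\max_kD_k\le2\kappa+C\lambda\sqrt M$. Also $\mathbb E_v\max_kD_k$ is a $20\sqrt M$-Lipschitz function of $\xi$. With the stated probability it therefore satisfies a bound of the same form.

Now let $h\in\Gamma_T$ and $k=|h|$. By (2.1), $X_k(\xi)\le2\langle\xi,h-f\rangle-L(h)+T$. Hence $2\langle v,h-f\rangle\le T+D_k$. Apply this to $h=g+\sum_{j\in S}d_j$ with $S=\{j:\langle v,d_j\rangle>0\}$, and average over $v$. ∎

### 3.2 Theoretical results

We now show that all nearly optimal segmentations have nearly the same optimism.

**Theorem 3.3.** *With probability at least $1-n^{-2}$, the following holds for every $\beta\ge0$ and every power of two $M\ge N^{127}$. If $g,g'\in G(M)$ both have excess at most $MN^{-61}$ at $\beta$, then*
$$|\langle\xi,g-g'\rangle|\le M/N.$$

The proof replaces $\xi$ by a vector $u$ that is determined by only part of the noise. The remaining noise then prevents near ties between segmentations that differ much in the direction $u$.

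*Proof.* If $M>n^4$, the claim follows from $\|\xi\|\le\lambda\sqrt n$. Fix one of the $O(\log n)$ remaining values of $M$ with $G(M)$ nonempty, and put $T=MN^{-61}$.

Refitting the levels of $g$ by least squares moves it by at most $\sqrt T$ and does not increase its excess. It changes $\langle\xi,g\rangle$ by at most $\sqrt{MT}$. We may therefore assume that $g$ and $g'$ are least squares fits with loss at most $2M$, at most $M/\lambda^2$ segments, and excess at most $T$. For such fits we prove the bound $C\lambda MN^{-3/2}$, which suffices.

**Step 1: blocks with few changepoints.** Fix a deterministic $f^*\in G(M)$. Cut $\{1,\dots,n\}$ into *blocks* at three kinds of position:

- the changepoints of $f^*$;
- the multiples of $\lceil n/M\rceil$;
- both sides of each index at which the integer part of the running sum of $(f_i-f_i^*)^2$ increases.

There are at most $5M$ blocks. Let $\bar f$ be the vector of block means of $f$. Then $\|f-\bar f\|^2\le M$, and $\|(f-\bar f)_B\|\le1$ on every block $B$.

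The segments of $g$ divide a block $B$ into $r_B$ *pieces*. Call $B$ *crowded* if $r_B>N^3$, and let $r$ be the total number of pieces in crowded blocks. We claim that
$$r\le T. \tag{3.2}$$

Suppose that $r>0$. Then $n/M>N^3-1$, and all blocks have length at most $2n/M$. Obtain $g_1$ by replacing $g$ with $\bar f$ on the crowded blocks. If $\Pi_B$ projects onto the pieces of a crowded block $B$, the cost there rises by at most
$$\|\Pi_B(y-\bar f)\|^2\le(\|\Pi_B\xi\|+1)^2\le\|\Pi_B\xi\|^2+r_B.$$
Lemma 2.2(1) then gives
$$R(g_1)-R(g)\le r\{\log(n/M)-3\log N+C\log\log n\}.$$
Also $L(g_1)\le3M$ and $|g_1|\le|g|-r(1-3N^{-3})$.

We spend the saved changepoints on isolating $q=\lfloor r(1-3N^{-3})/2\rfloor$ single observations. Note that $r/2-3rN^{-3}\le q\le3M$. At most $3\lambda^2M$ indices have $|g_{1,i}-f_i|>1/\lambda$. So among the $\lceil4\lambda^2M\rceil$ largest values of $|\xi_i|$ there are, by Lemma 2.2(2), $q$ indices with
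$$(y_i-g_{1,i})^2\ge\xi_i^2-2\ge2\log(n/M)-C\log\log n.$$
Setting $g_{1,i}=y_i$ at these indices lowers the cost by at least $r\{\log(n/M)-C\log\log n\}$. The resulting vector has at most $|g|$ segments. Its cost is below $R(g)$ by at least $r(3\log N-C\log\log n)\ge r$. This proves (3.2).

**Step 2: a substitute for the noise.** Write $\xi=\zeta+s\omega$, where $s=N^{-6}$ and where $\zeta\sim N(0,(1-s^2)I)$ and $\omega\sim N(0,I)$ are independent.

For each block endpoint $a$, define a deterministic list $V(a)$ of levels. For every $i\ge0$, take each of the windows $(a-2^i,a]$ and $(a,a+2^i]$ that lies in $(0,n]$. Include all multiples of $N^{-3}2^{-i/2}$ that are within $N^32^{-i/2}$ of the mean of $f$ on that window. Then $|V(a)|\le C\lambda^2N^6$.

Consider a block $(a,b]$, levels $\mu\in V(a)$ and $\nu\in V(b)$, and an integer $p\le N^3$. Among vectors on the block with first value $\mu$, last value $\nu$ and at most $p$ segments, choose one nearest to $f+\zeta$, if any exist. We call it a *template*.

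Cut each block at all changepoints of all its templates. This gives at most $C\lambda^4N^{18}$ intervals per block. Let $u$ be the vector of means of $\zeta$ over these intervals. It depends only on $\zeta$, and by Lemma 2.1(2),
$$\|u_B\|^2\le N^{19}\ \text{ for each block }B,\qquad\Big|\sum_{i\in I}u_i\Big|\le3\lambda\sqrt{|I|}\ \text{ for each interval }I. \tag{3.3}$$
For the second bound, split $I$ into a union of whole averaging intervals and at most two partial ones. We shall show that
$$|\langle\zeta-u,\,g-\bar f\rangle|\le C\lambda MN^{-3/2}. \tag{3.4}$$

For each segment $I$ of $g$, put $i=\max(0,\lfloor\log_2|I|\rfloor-1)$ and round its level to the nearest multiple of $N^{-3}2^{-i/2}$. The rounded vector $\tilde g$ satisfies
$$R(\tilde g)-R(g)=\|\tilde g-g\|^2\le N^{-6}|g|,\qquad L(\tilde g)\le4M.$$
Call $I$ *heavy* if $\|(\tilde g-f)_I\|>N^3$. A segment containing $a$ or $a+1$ contains one of the two windows of length $2^i$ at $a$. Unless it is heavy, its rounded level therefore belongs to $V(a)$.

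Call a block *regular* if it has between $2$ and $N^3$ pieces and neither end piece belongs to a heavy segment. Call the other blocks with at least two pieces *irregular*. There are at most $4MN^{-6}$ heavy segments, and each meets at most two blocks that have more than one piece. By (3.2), the irregular blocks contain at most $T+8MN^{-3}\le9MN^{-3}$ pieces in total.

On each regular block $B$, take the template with $p=r_B$ and the same end values as $\tilde g$. Let $d_B$ be this template minus $\tilde g$ on $B$, and zero elsewhere. For any set $S$ of regular blocks, put $h=\tilde g+\sum_{B\in S}d_B$. Then $|h|\le|g|$, and $h$ is at least as close to $f+\zeta$ as $\tilde g$ is. Hence
$$L(h)\le L(\tilde g)+2\langle\zeta,h-\tilde g\rangle\le4M+2\sqrt{2M}\,\big(\sqrt{L(h)}+2\sqrt M\big),$$
which gives $L(h)\le25M$. It also follows that
$$R(h)-R(\tilde g)\le2s|\langle\omega,h-\tilde g\rangle|\le CsM.$$
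Thus $e_\beta(h)\le CMN^{-6}$, and every such $h$ belongs to $\Gamma_{CMN^{-6}}$.

Apply Lemma 3.2 with the unconditional law $\xi\sim N(0,I)$ and with $v\sim N(0,N^{-6}I)$. Here $\mathbb E[v\mid\xi+v]$ has independent centred Gaussian coordinates with standard deviation at most $N^{-6}$. The expectation bound in the proof of Lemma 2.1(3) gives $\kappa\le CMN^{-6}$. Since $\mathbb E_v|\langle v,d_B\rangle|=\sqrt{2/\pi}\,N^{-3}\|d_B\|$, we conclude that
$$\sum_B\|d_B\|\le CMN^{-3}.$$

Now write
$$g-\bar f=(g-\tilde g)-\sum_Bd_B+\Big(\tilde g+\sum_Bd_B-\bar f\Big).$$
On regular blocks and on blocks with one piece, the last term is constant on the averaging intervals, so it is orthogonal to $\zeta-u$. On irregular blocks it equals $\tilde g-\bar f$. The sum of $\zeta-u$ over any interval $I$ is at most $4\lambda\sqrt{|I|}$ in absolute value. The three terms therefore contribute at most
$$4\lambda N^{-3}|g|,\qquad4\lambda\sqrt{2N^3}\cdot CMN^{-3},\qquad4\lambda\sqrt{9MN^{-3}}\cdot3\sqrt M.$$
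This proves (3.4). The same bound holds for $g'$, and $s|\langle\omega,g-g'\rangle|\le CsM$. Hence
$$|\langle\xi-u,\,g-g'\rangle|\le C\lambda MN^{-3/2}. \tag{3.5}$$

**Step 3: no near ties in the direction $u$.** Group the blocks into consecutive *superblocks* of $N^{64}$ blocks, the last possibly smaller. There are at most $6MN^{-64}$ superblocks. Let $u^{(j)}$ be the restriction of $u$ to the $j$th one, so that $\|u^{(j)}\|^2\le N^{83}$.

Condition on a value of $\zeta$ satisfying (3.3), so that $\xi\sim N(\zeta,s^2I)$. Apply Lemma 3.2 with
$$v=N^{-59}\sum_j\varepsilon_ju^{(j)},$$
where the $\varepsilon_j$ are independent standard normal variables. The $u^{(j)}$ are orthogonal, and $v$ has variance $a_j\le N^{-35}$ along $u^{(j)}$. In that direction $\mathbb E[v\mid\xi+v]$ has variance $a_j^2/(s^2+a_j)\le N^{-58}$. Therefore
$$\kappa\le5\sqrt M\,\big(6MN^{-64}\cdot N^{-58}\big)^{1/2}\le CT.$$

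Apply Lemma 3.1 to $g,g'$ with $P=N^{61}$, so that $\eta\le16T$. By (3.1), $e_\beta(g_S)+e_\beta(g_{S^c})\le18T$. Excesses are nonnegative, $L(g_S)\le8M$ and $|g_S|\le|g|+|g'|$. Hence every $g_S$ lies in $\Gamma_{18T}$.

Let $d_j$ equal $\bar g'-\bar g$ on the stretches contained in the $j$th superblock, and zero elsewhere. Then $\langle v,d_j\rangle=N^{-59}\varepsilon_j\langle u,d_j\rangle$. As $\lambda\sqrt M\le T$, Lemma 3.2 gives
$$\sum_j|\langle u,d_j\rangle|\le CN^{59}T=CMN^{-2}.$$

Each remaining stretch crosses a superblock boundary, so together they contain at most $24MN^{-3}$ cells or parts of cells. By (3.3), their contribution to $\langle u,\bar g'-\bar g\rangle$ is at most $C\lambda MN^{-3/2}$ in absolute value. Again by (3.3), replacing $\bar g,\bar g'$ with $g,g'$ changes this inner product by at most $C\sqrt{MT}$. Thus $|\langle u,g-g'\rangle|\le C\lambda MN^{-3/2}$. Together with (3.5), this completes the proof. ∎

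### 3.3 The perturbed CROPS algorithm

Let $\hat\sigma$ be either $\sigma$ itself, or an estimate computed from $y$ and rounded to an integer power of $1+1/n$. Put $\rho=|\hat\sigma^2/\sigma^2-1|$.

> **Algorithm 1: perturbed CROPS**
>
> **Input:** the data $y$, the value $\hat\sigma$, and $t=N^{-62}$.
>
> 1. Run CROPS on $y$ for $\beta\in[0,Q_1]$, which gives the whole path. For each $g$ on the path, record a penalty $\beta_g$ at which it is optimal.
> 2. Draw one vector $z\sim N(0,I)$, independently of $y$.
> 3. For each $g$, solve (1.2) for the data $y+t\hat\sigma z$ with penalty $(1-t)\beta_g$. Call the solution $g'$, and set
> $$\operatorname{Crit}(g)=R(g)+\frac{2\hat\sigma}{t}\langle z,g'-g\rangle.$$
>
> **Output:** the segmentation $\hat g$ on the path that minimises $\operatorname{Crit}$.

The factor $1-t$ stops the perturbed fit from dropping very large changes when $\beta_g$ is close to a breakpoint of the path.

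**Theorem 3.4.** *With probability at least $1-2n^{-2}$, if $\rho\le1/2$ then every $g$ on the path satisfies*
$$\big|\operatorname{Crit}(g)-\|\xi\|^2-L(g)\big|\le(N^{-3/4}+C\rho\log n)L(g)+\sigma^2N^{127}.$$

*Proof.* Put $a=t\hat\sigma\in[t/2,2t]$ and $\hat d=\langle z,g'-g\rangle/a$. By (2.1), the quantity to be bounded is $2|\hat\sigma^2\hat d-\langle\xi,g-f\rangle|$. Let $M$ be the least power of two such that $M\ge N^{127}$ and $g,g'\in G(M)$.

For a fixed value of $a$, the vector $w=z-a\xi$ is independent of $y+az$. We have
$$\hat d=\langle\xi,g'-f\rangle+\frac{\langle w,g'-f\rangle-\langle z,g-f\rangle}a.$$
Now $g$ is one of the $n$ constrained solutions for $y$, and $g'$ is one of the $n$ constrained solutions for $y+az$. There are at most $2n$ possible values of $a$. Applying Lemma 2.1(1) conditionally to each possibility gives
$$|\hat d-\langle\xi,g'-f\rangle|\le2\lambda\sqrt M/a\le M/N. \tag{3.6}$$

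Put $\beta=\beta_g$ and $\Delta=R(g')-R(g)$, so that $e_\beta(g')=\Delta+\beta(|g'|-|g|)$. Comparing $g'$ with $g$ on the perturbed data gives
$$(1-t)e_\beta(g')+t\Delta\le2a\langle z,g'-g\rangle=2a^2\hat d. \tag{3.7}$$
By Lemma 2.1(2), both $|\langle z,g'-g\rangle|$ and $|\langle\xi,g'-g\rangle|$ are at most $3M$. In particular $|\Delta|\le7M$. So (3.7) gives $e_\beta(g')\le38tM\le MN^{-61}$. Theorem 3.3 and (3.6) now yield
$$|\langle\xi,g'-g\rangle|\le M/N,\qquad|\hat d-\langle\xi,g-f\rangle|\le2M/N. \tag{3.8}$$

It remains to bound $M$ in terms of $L(g)$. Lemma 2.1(3) and (3.8) give $|\hat d|\le2M$. Then (3.7) gives $\Delta\le16tM$, and so
$$L(g')=L(g)+\Delta+2\langle\xi,g'-g\rangle\le L(g)+3M/N.$$
Lemma 2.1(4), applied to both data sets, gives $M\le C\lambda^4(L(g)+L(g')+1)+2N^{127}$. Substituting and rearranging,
$$M\le C\lambda^4L(g)+CN^{127}. \tag{3.9}$$
Finally, $|\langle\xi,g-f\rangle|\le C\lambda^2(L(g)+1)$ by parts (3) and (4) of Lemma 2.1. The error is thus at most $CM/N+C\rho\lambda^2(L(g)+1)$, and (3.9) gives the result. ∎

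### 3.4 Segmentations that are not optimal for any $\beta$

The path omits $\hat g_k$ when $(k,Q_k)$ lies above the lower convex hull of the costs. We show that nothing is lost to first order.

**Theorem 3.5.** *With probability at least $1-2n^{-2}$, the following holds for every $\hat g_k$ that is not on the path. If $k_+$ is the next larger number of segments on the path, then*
$$L(\hat g_{k_+})\le(1+N^{-3/4})L(\hat g_k)+\sigma^2N^{127}.$$

*Proof.* Let $k_-<k<k_+$ be adjacent on the path, and let $\beta$ be the penalty at which both ends are optimal. Write $g=\hat g_k$ and $g'=\hat g_{k_+}$. Let $M$ be the least power of two such that $M\ge N^{127}$ and $g,g'\in G(M/10)$. We claim that
$$|\langle\xi,g-g'\rangle|\le2M/N. \tag{3.10}$$
As $R(g')\le R(g)$, this gives $L(g')\le L(g)+4M/N$. Then (3.9) follows as before, and the theorem follows from it. To prove (3.10), put $P=N^{62}$ and $D=k_+-k$.

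*Case $D\ge P$.* We have $\beta D\le R(g)-R(g')\le M$, so $\beta\le M/P$. For $0\le x\le n$, form the partition that follows $\hat g_{k_+}$ up to $x$, has a cut at $x$, and follows $\hat g_{k_-}$ afterwards. As $x$ increases, its number of intervals goes from $k_-$ to $k_+$ and rises by at most one at each step. It therefore equals $k$ for some $x$.

Form also the partition with the two roles exchanged, and fit both by least squares. Their penalised costs sum to at most twice the optimum plus $2\beta$, and each is at least the optimum. Hence $e_\beta(g)\le2\beta\le MN^{-61}$, and Theorem 3.3 gives (3.10).

*Case $D<P$.* Apply Lemma 3.1, for which $\eta\le M/P$. Take a maximal set $S$ of stretches with $\sum_{j\in S}m_j=0$. Then $|g_S|\le k$, so $R(g_S)\ge R(g)$. By (3.1), $R(g_{S^c})\le R(g')+\eta$ and $|g_{S^c}|\le k_+$. Thus $g_{S^c}$ has excess at most $\eta$. It also lies in $G(M)$, so Theorem 3.3 gives $|\langle\xi,g_{S^c}-g'\rangle|\le M/N$.

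The integers $m_j$ with $j\in S^c$ sum to $D$, and no nonempty subfamily sums to zero. A standard rearrangement bounds their number. Take a nonnegative term next when the current partial sum is at most $D$, and a negative term otherwise. The partial sums are distinct and lie in $[-4P,D+4P]$, so $|S^c|\le9P$.

It follows that $g_{S^c}-\bar g$ is a combination of at most $36P^2$ interval indicators. By Lemma 2.1(2),
$$|\langle\xi,g_{S^c}-g\rangle|\le C\lambda P\sqrt M+\lambda\sqrt{k\eta}\le M/N.$$
This proves (3.10). ∎

### 3.5 The oracle inequality

**Theorem 3.6.** *For every $f\in\mathbb R^n$, with probability at least $1-1/n$, the output of Algorithm 1 satisfies the following.*

1. *If $\hat\sigma=\sigma$, then $L(\hat g)\le(1+N^{-1/2})L^*+\sigma^2N^{128}$.*
2. *Let $\hat\sigma$ be the median of the values $|y_{2i}-y_{2i-1}|/\{\sqrt2\,\Phi^{-1}(3/4)\}$, rounded as above. If $L^*\le\sigma^2n/(\log n)^3$, then $L(\hat g)\le(1+C/\log n)L^*+\sigma^2N^{128}$.*

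Taking $N=\lceil(\log n)^{C_0}\rceil$ in part (1) gives (1.3).

*Proof.* By Theorem 3.5, some $g$ on the path has $L(g)\le(1+N^{-3/4})L^*+N^{127}$. Put $\theta=N^{-3/4}+C\rho\log n$, and suppose that $\theta\le1/2$. Since $\operatorname{Crit}(\hat g)\le\operatorname{Crit}(g)$, Theorem 3.4 gives
$$(1-\theta)L(\hat g)\le(1+\theta)L(g)+2N^{127}.$$
Hence $L(\hat g)\le(1+C\theta)L^*+CN^{127}$. With $\rho=0$, this proves (1).

For (2), put $\delta_i=(f_{2i}-f_{2i-1})/\sqrt2$ and $\Theta=n^{-1}\sum_i\min(\delta_i^2,1)$. The distribution function of $|N(\delta,1)|$ is even in $\delta$ and has a bounded second derivative in $\delta$. So it differs from that of $|N(0,1)|$ by at most $C\min(\delta^2,1)$. If $\Theta\le c$, Hoeffding's inequality on either side of the median gives $\rho\le C(\Theta+\lambda/\sqrt n)$ with probability at least $1-n^{-10}$.

If a vector $h$ is constant on the $i$th pair, its loss there is at least $\delta_i^2$. Therefore $n\Theta\le|h|+L(h)$ for every $h$. Choose $h$ to attain $L^*$ and use Lemma 2.1(4). This gives $\Theta\le C\lambda^2(L^*+1)/n\le C/(\log n)^2$. Hence $\theta\le C/\log n$, which proves (2). ∎

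### 3.6 Computational cost

Algorithm 1 adds one penalised fit for each segmentation found by CROPS, so it at most doubles the number of runs of PELT. If CROPS is run on a smaller range of penalties, Theorem 3.4 still applies. The bound of Theorem 3.6(1) then holds with $L^*$ replaced by the smallest loss in that range.

## 4 Comparison with fixed penalties

We now show that the dependence on the data is necessary. The result covers AIC, SIC, the Hannan–Quinn criterion and Lebarbier's penalty, each with any fixed constants.

**Theorem 4.1.** *Let $n=K^2$ with $K$ even, and let $\sigma=1$. There are step signals $f^{(1)}$ and $f^{(2)}$ with the following properties as $K\to\infty$.*

1. *For both signals, $cK/\log n\le L^*\le CK\log\log n$ with probability tending to one.*
2. *Let $\hat k$ minimise $Q_k+\operatorname{pen}(k)$, where $\operatorname{pen}$ is any deterministic function, possibly depending on $n$. For each $n$, at least one of the two signals has $L(\hat g_{\hat k})\ge cK\log n$ with probability $1-o(1)$, uniformly in $\operatorname{pen}$.*

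By Theorem 3.6, Algorithm 1 with $N=\lceil(\log n)^{C_0}\rceil$ has loss $(1+o(1))L^*$ on both signals, with probability tending to one.

*Proof.* Put $\Lambda=\log K$. The signal $f^{(1)}$ has $K$ regions of length $K$. On region $j$ it equals $jn^2$ on the first half and $jn^2+K^{-0.4}$ on the second half.

The signal $f^{(2)}$ starts with $3K/2$ regions of length two. The $j$th takes the values $jn^2$ and $jn^2+\sqrt{2.6\Lambda}$. The rest of the sequence is one region, on which $f^{(2)}$ is zero. Thus $|f^{(1)}|=2K$ and $|f^{(2)}|=3K+1$.

A vector that misses a boundary between regions has loss and cost at least $cn^4$. So for the penalties used below, problem (1.2) splits over the regions. All the following bounds hold on events whose probability tends to one and which do not depend on $\operatorname{pen}$.

*Part (1).* A fit with fewer than $K$ segments misses a boundary. The lower bound therefore follows from Lemma 2.1(4).

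For $f^{(1)}$, take $\beta=5\lambda^2$. Within a region, a fit with $r\ge3$ segments improves on the cost of $f$ by at most $\lambda^2(r+1)<\beta(r-2)$. A fit with one segment has loss at least $K^{0.2}/4$, so its cost exceeds that of $f$ by more than $\beta$. The solution $g$ therefore has two segments in each region.

There $g-f$ is constant on at most three intervals, each with an endpoint at the midpoint or at an end of the region. Let $Z_*$ be the largest $|Z(I)|$ over all such intervals in the region. Since $g$ costs no more than $f$ on the region, its loss there is at most $12Z_*^2$. The maximal inequality on dyadic ranges of lengths gives $\Pr(Z_*>x)\le C(\log n)e^{-x^2/4}$. The regions are independent, so Chebyshev's inequality bounds the total loss by $CK\log\log n$.

For $f^{(2)}$, take $\beta=1.15\Lambda$. Splitting a pair lowers the cost by the square of a $N(\sqrt{1.3\Lambda},1)$ variable, so each pair is split except with probability $n^{-c}$. The total loss on the pairs is then at most $4K$. If the last region receives $r$ segments, Lemma 2.2(1) gives
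$$1.15\Lambda(r-1)\le r\log(n/r)+Cr\log\log n+C\log n.$$
This forces $r<K^{0.9}$, and the loss on that region is at most $\lambda^2r=o(K)$.

*Part (2).* Call $k$ *good* if $L(\hat g_k)\le\epsilon K\Lambda$, where $\epsilon$ is a small absolute constant. By Lemma 2.1(4), a good $k$ is at most $K(\log n)^3$. By (2.1) and Lemma 2.1(3),
$$\|\xi\|^2-Q_k\le2\lambda\sqrt{kL(\hat g_k)}. \tag{4.1}$$

Suppose that a good $k$ exceeds $|f|+0.1K$. Start from $f$ and isolate the $\lfloor(k-|f|)/2\rfloor$ largest noise values. By Lemma 2.2(2), the left side of (4.1) is then at least $ck\Lambda$. So $L(\hat g_k)\ge ck\Lambda$, which is impossible for small $\epsilon$. Every good $k$ is thus at most $|f|+0.1K$. For small $\epsilon$, (4.1) then gives
$$Q_k\ge\|\xi\|^2-0.01K\Lambda. \tag{4.2}$$

For $f^{(1)}$, each unsplit region has loss at least $K^{0.2}/4$, so a good value $k_1$ lies in $[1.99K,2.1K]$. For $f^{(2)}$, each unsplit pair has loss at least $1.3\Lambda$, so a good value $k_2$ is at least $2.9K$.

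In each region of $f^{(1)}$, one of the $\lfloor K^{0.8}\rfloor$ indices after the midpoint has $\xi_i^2\ge1.58\Lambda$. Moving the small step to this index raises the cost by at most $1+2\lambda$. Isolating the index then needs only one extra changepoint. Doing this in $\lfloor0.9K\rfloor$ regions shows that
$$Q^{(1)}_k\le\|\xi\|^2-1.39K\Lambda\qquad\text{for all }k\ge2.9K.$$
For $f^{(2)}$, replace the signal by its pair mean on the first $\lceil1.01K\rceil+1$ pairs. By (2.1) and Lemma 2.1(1),
$$Q^{(2)}_k\le\|\xi\|^2+1.32K\Lambda\qquad\text{for all }k\ge1.99K.$$

Suppose that $\operatorname{pen}$ selects a good $k_1$ for some data set in the event for $f^{(1)}$, and a good $k_2$ for some data set in the event for $f^{(2)}$. The two selections and (4.2) give
$$1.38K\Lambda\le Q^{(1)}_{k_1}-Q^{(1)}_{k_2}\le\operatorname{pen}(k_2)-\operatorname{pen}(k_1)\le Q^{(2)}_{k_1}-Q^{(2)}_{k_2}\le1.33K\Lambda.$$
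This is a contradiction. So for one of the two signals, $\hat k$ fails to be good on the whole of its event. ∎

## 5 Discussion

For least squares segmentation in independent Gaussian noise of constant variance, the path contains a segmentation whose loss matches $L^*$ to first order, up to a polylogarithmic remainder. One perturbed copy of the data is enough to find it. Neither statement places any condition on the mean. This supports two recommendations of Haynes, Eckley and Fearnhead (2014): to examine a range of penalties, and to disregard the segmentations that no penalty value selects.

The results have three main limitations. First, the exponents are very large, so the bounds give no guidance on choosing $t$ at practical sample sizes, and we have not studied the rule numerically. Second, the criterion is squared error in the mean. When the mean drifts, the segmentation with the smallest loss may use many changepoints to follow the drift, so it need not count the abrupt changes correctly. Third, the proofs use the noise assumption throughout, and they do not cover dependent noise, heavy tails or changes in variance.
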